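# Optimal Polynomial-Time Rates for Solving Random Quadratic Equations with Wavelet Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a signal with compressible wavelet coefficients from $m$ Gaussian quadratic measurements, with no initial guess. Consider a Besov ball with linear approximation rate $N^{-\gamma}$ and tree approximation rate $N^{-\alpha}$. With unlimited computation, the optimal error is $m^{-\alpha}$. We give a polynomial-time algorithm with error $O(m^{-\beta})$, where $\beta=(\alpha+\gamma)/2$, and a matching low-degree lower bound. At constant noise the two rates become $m^{-\alpha/(4\alpha+1)}$ and $m^{-\beta/(4\beta+1)}$. For $\beta>1/4$, we prove that improving the second exponent would refute the planted clique conjecture. Our algorithm also attains the full tree approximation rate, with no logarithmic loss, whenever the signal's norm exceeds a constant multiple of the polynomial-time rate. These exponents follow a rule that we establish for every scale-symmetric class: $m$ measurements give an efficient algorithm about $m$ prescribed coefficients and $\sqrt m$ freely chosen ones.

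## 1 Introduction

**Motivation:** Let $x^*\in\mathbb R^n$ hold the wavelet coefficients of a signal. We observe

$$y_i=\langle a_i,x^*\rangle^2+\sigma w_i,\qquad i=1,\dots,m, \tag{1}$$

where $a_i\sim\mathcal N(0,I_n)$ and $w_i\sim\mathcal N(0,1)$ are independent, and $\sigma\ge0$. The $a_i$ are the rows of a known matrix $A$. Error is measured by $\operatorname{dist}(x,x^*)=\min_\pm\|x\pm x^*\|$.

Jagatap and Hegde [1] showed that a vector supported on a rooted tree with $s$ nodes can be recovered from $O(s)$ noiseless measurements, given a good initial guess. They concluded that structured quadratic systems are then about as easy as linear ones, and left the analysis of initialization open.

Trees are used because they approximate piecewise smooth signals and images well [2, 3]. Such signals are not exactly sparse. They belong to smoothness classes on which an adaptively chosen tree is far more accurate than any fixed subspace of the same dimension. With linear measurements, efficient algorithms capture this gain up to at most logarithmic factors [2, 4]. We ask how much of it survives when the signs are lost and no guess is supplied.

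For exactly $s$-sparse signals, efficient methods use about $s^2\log n$ measurements [5], and fewer when the coefficients decay suitably [6, 7]. Chen and Maleki [8] give instance-optimal guarantees for approximately sparse signals. Lecué and Mendelson [9] study minimax rates over general sets without computational constraints. Evidence that the $s^2$ scaling is necessary comes from low-degree polynomials [10], and from a variant of planted clique when noise enters before the absolute value [11]. Tree-sparse PCA is studied in [12]. To our knowledge, no earlier work determines the polynomial-time rate of phase retrieval over Besov or bounded-variation classes.

**Our contributions:** For $b>0$, put

$$R_b=\max\Big\{m^{-b},\ (\sigma^2/m)^{b/(4b+1)}\Big\}.$$

Consider a Besov ball with smoothness $\alpha$ and integrability $p<2$, and set $\beta=\alpha-\frac1{2p}+\frac14$.

1. A polynomial-time algorithm has error $O(R_\beta)$ (Theorem 3.1). The minimax rate is $R_\alpha$ (Proposition 3.5).
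2. If $\|x^*\|\ge CR_\beta$, the same algorithm reaches the tree approximation rate. Without noise, $O(s)$ measurements then give error $O(s^{-\alpha})$.
3. Under the planted clique conjecture, the exponent of $R_\beta$ is optimal among all polynomial-time algorithms, over a range of noise levels (Theorem 4.1). At every noise level, including zero, it is matched by a low-degree lower bound (Theorem 4.3).
4. Up to logarithmic factors, the algorithmic bound extends to every scale-symmetric class and to every running time (Theorem 3.6). The lower bounds are proved for all such classes.

The exponent $\beta$ lies halfway between the linear and nonlinear approximation exponents. It also governs minimax *testing* over Besov balls in white noise [13]. Here it appears as a computational limit on estimation.

**Techniques:** The initialization screens the marginals, as in [1, 14], with thresholds that grow with depth in the tree. It then applies a one-bit spectral method (compare [15]). The refinement doubles the tree size and the batch size together, which avoids the usual logarithmic cost of resampling. For longer running times we enumerate small seeds, an idea from sparse PCA [16, 17].

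The low-degree calculation uses the Hermite expansion of [18]. The reduction from planted clique begins with known steps [19, 20] that produce a spiked Gaussian matrix. We then convert that matrix into independent samples of (1), by rotating pairs of correlated Gaussian vectors through angles determined by the labels. A fixed rotation of this kind relates sparse PCA to canonical correlation analysis in [21].

## 2 Background

### 2.1 Wavelet trees and Besov bodies

Order the coefficients from coarse to fine, and regard $2i$ and $2i+1$ as the children of $i$. Level $j$ is $L_j=\{2^j,\dots,2^{j+1}-1\}$. We take $n+1$ to be a power of two. For $0<p<2$ and $\alpha>1/p-1/2$, define

$$\delta=\tfrac1p-\tfrac12,\qquad \gamma=\alpha-\delta,\qquad \beta=\alpha-\delta/2,$$

$$\mathcal B=\{x:\ \|x_{L_j}\|_p\le2^{-j\gamma}\text{ for all }j\}.$$

This is the sequence form of the unit ball of $B^{\alpha}_{p,\infty}$. In $d$ dimensions, $\alpha$ is the smoothness divided by $d$. The set $\mathcal B$ is bounded in $\ell_2$.

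For a family $\mathbb M$ of supports, write $e_{\mathbb M}(x)=\min_{S\in\mathbb M}\|x_{S^c}\|$. Let $P_{\mathbb M}x$ be the restriction of $x$ to a minimizing support. Let $\mathbb T_s$ be the family of rooted subtrees with at most $s$ nodes. Then $|\mathbb T_s|\le4^s$, and $P_{\mathbb T_s}$ can be computed in polynomial time [22]. It is classical [3] that

$$e_{\mathbb T_s}(x)\le Cs^{-\alpha}\qquad(x\in\mathcal B). \tag{2}$$

### 2.2 Mixed approximation

Let $E_{N,k}(x)$ be the norm of what remains of $x$ after deleting its first $N$ coordinates and the $\lfloor k\rfloor$ largest of the others. Thus $k=0$ is linear approximation, and $k=N$ is essentially best $N$-term approximation. For $1\le k\le N\le n/8$,

$$\sup_{x\in\mathcal B}E_{N,k}(x)\asymp N^{-\gamma}k^{-\delta}. \tag{3}$$

At $k=\sqrt N$ this is $N^{-\beta}$. Short proofs of (2) and (3) are in Appendix A.1.

A class $\mathcal K$ is *scale-symmetric* if it is closed under two operations: permuting coordinates within a level, and replacing $x$ by any $x'$ with $|x'_i|\le|x_i|$ for all $i$.

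### 2.3 Phaseless recovery with noise

A signal of norm $r$ has effective sample size

$$m_{\rm eff}(r)=m\min\{1,r^4/\sigma^2\}.$$

Put $N_b=\min\{m,(m/\sigma^2)^{1/(4b+1)}\}$. Then

$$R_b=N_b^{-b},\qquad m_{\rm eff}(r)\ge N_b\quad\text{for }r\ge R_b. \tag{4}$$

### 2.4 Planted clique

We use the search form of the conjecture. Algorithms may use real arithmetic and sample Gaussian variables.

**Planted clique conjecture.** Fix $\eta\in(0,1/2)$. No randomized polynomial-time algorithm finds a clique of size $\lceil N^{1/2-\eta}\rceil$, planted uniformly in $G(N,1/2)$, with probability at least $1/2$ for all large $N$.

## 3 Algorithm

We use two operations, each applied to a fresh batch of $m'$ samples. Given an estimate $\hat r$ of the norm, the *sign matrix* is

$$G=\frac1{m'}\sum_i\operatorname{sign}(y_i-\hat r^2)\,(a_ia_i^\top-I). \tag{5}$$

Given an estimate $z$, a unit vector $u$ and a family $\mathbb M$, put $c_i=y_i-\langle a_i,z\rangle^2$ and

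$$f=\langle z,u\rangle z+\frac1{2m'}\sum_ic_i\big(\langle a_i,u\rangle a_i-u\big),\qquad \rho^2=\Big(\|z\|^2+\frac1{m'}\sum_ic_i\Big)_+.$$

Define $\operatorname{Refine}(z,u,\mathbb M)=\rho\,P_{\mathbb M}f/\|P_{\mathbb M}f\|$, with $0/0=0$.

---

**Algorithm 1**

**Input:** $A,y,\alpha,p,\sigma$. Set $N=N_\beta$ and split the samples into four equal blocks.

1. Let $\hat r^2$ be the positive part of the mean of $y$ on block 1. If $N\le C_1$ or $\hat r\le2C_1R_\beta$, return $0$.
2. On block 2, compute $d_j=\frac1{2m'}\sum_iy_i(a_{ij}^2-1)$ for each coordinate $j$.
3. Choose $j_0$ with $c_0N/2<2^{j_0}\le c_0N$. Let $\hat S$ contain levels $0,\dots,j_0$. For $i\ge1$, add each $j\in L_{j_0+i}$ with $d_j\ge t_i:=C_0i^2\hat r^2/\sqrt N$.
4. Form $G$ on block 3. Let $u$ maximize $u^\top Gu$ over unit vectors supported on $\hat S$.
5. Set $\bar s=\min\{m,(m\hat r^2/\sigma^2)^{1/(2\alpha+1)}\}$ and $s_i=\lfloor c_12^{-i}\bar s\rfloor$. Let $T$ be the largest $i\ge0$ with $s_i\ge C_2\hat r^{-1/\alpha}$, and return $0$ if there is none. Set $z=0$.
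6. For $i=T,\dots,0$, take $\lfloor2^{-i}m/8\rfloor$ unused samples from block 4. Set $z\leftarrow\operatorname{Refine}(z,u,\mathbb T_{s_i})$ and $u\leftarrow z/\|z\|$.

**Output:** $\hat x=z$.

---

### 3.1 Convergence

**Theorem 3.1.** *For suitable constants depending only on $(\alpha,p)$, Algorithm 1 runs in time polynomial in $m$ and $n$. For every $x^*\in\mathcal B$, with probability at least $0.9$,*

$$\operatorname{dist}(\hat x,x^*)\le CR_\beta.$$

*If $\|x^*\|\ge CR_\beta$, then on the same event*

$$\operatorname{dist}(\hat x,x^*)\le C\Big[m^{-\alpha}+\Big(\frac{\sigma^2}{m\|x^*\|^2}\Big)^{\alpha/(2\alpha+1)}\Big].$$

**Proof sketch:** If the norm is $O(R_\beta)$, zero is an adequate estimate. Otherwise Lines 2–4 find a direction with constant correlation to $x^*$. Each later step contracts the error down to the approximation error of the current tree size, by the following lemma. Full proofs are in Appendix A.

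**Lemma 3.2.** *Let $r=\|x^*\|>0$. Fix $z$ and a unit vector $u$ with $\|z\|\le2r$ and $\langle u,x^*\rangle\ge r/2$. Suppose that $1\le\Delta\le m'$, that $\log|\mathbb M|\le\Delta$, and that $|S|\le\Delta$ for all $S\in\mathbb M$. With probability at least $1-1/\Delta$,*

$$\|\operatorname{Refine}(z,u,\mathbb M)-x^*\|\le2e_{\mathbb M}(x^*)+C\sqrt{\Delta/m'}\,\big(\|z-x^*\|+\sigma/r\big).$$

### 3.2 Initialization

In both lemmas below, $r=\|x^*\|$, $\bar x=x^*/r$, $\hat r^2\in[0.9r^2,1.1r^2]$ and $m'=m/4$.

**Lemma 3.3.** *We have $\mathbb EG=\zeta\bar x\bar x^\top$ for some $\zeta>0$. For fixed unit vectors $u,v$ and $0<t\le1$,*

$$\mathbb P\big(|u^\top(G-\mathbb EG)v|>t\zeta\big)\le2e^{-ct^2m_{\rm eff}(r)}. \tag{6}$$

*Let $\mathcal U$ be the set of unit vectors in a union of at most $e^{c\,m_{\rm eff}(r)}$ subspaces, each of dimension at most $c\,m_{\rm eff}(r)$. With probability at least $1-2e^{-c\,m_{\rm eff}(r)}$, the maximizer $\hat u$ of $u^\top Gu$ over $\mathcal U$ satisfies*

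$$\langle\hat u,\bar x\rangle^2\ge\max_{u\in\mathcal U}\langle u,\bar x\rangle^2-\tfrac1{50}.$$

**Lemma 3.4.** *Fix $c_0$, take $C_0$ large, and then take $C_1$ large. Suppose $x^*\in\mathcal B$, $N=N_\beta>C_1$ and $r\ge C_1R_\beta$. With probability at least $0.99$,*

$$|\hat S|\le4c_0N\qquad\text{and}\qquad\|x^*_{\hat S}\|^2\ge r^2/2.$$

Lemma 3.4 is the only step that needs $\beta$ in place of $\alpha$. Exhaustive search removes the loss.

**Proposition 3.5.** *With unlimited computation, error $CR_\alpha$ is attainable on $\mathcal B$ with probability $0.9$. If $n\ge8m$ and $N_\alpha\ge C$, no estimator attains error $cR_\alpha$ with probability $2/3$ for every $x^*\in\mathcal B$.*

### 3.3 Other classes and longer running times

**Theorem 3.6.** *Let $1\le\ell\le N$ be integers, let $0<r_0\le1$, and put $\Lambda=\log(en/r_0)$. Suppose $m_{\rm eff}(r_0)\ge CN\Lambda^2$. There is an algorithm with running time $n^{O(\ell)}\operatorname{poly}(m)$ such that, whenever*

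$$\|x^*\|\le1\qquad\text{and}\qquad E_{N,\sqrt{N\ell}}(x^*)\le r_0,$$

*its error is at most $Cr_0$ with probability at least $0.9$.*

Take $\ell=1$ and $N\asymp N_\beta/\log^2(mn)$. It follows that any bounded class with $E_{N,\sqrt N}\le CN^{-\beta}$ is recoverable in polynomial time with error $R_\beta\operatorname{polylog}(mn)$.

## 4 Lower bounds and examples

**Hardness from planted clique:** In the next theorem, $\beta>0$ is arbitrary.

**Theorem 4.1.** *Let $\mathcal K\subset\ell_2$ be scale-symmetric. Suppose that for every large $N$, some $x\in\mathcal K$ supported on the first $N^{O(1)}$ coordinates has $E_{N,\sqrt N}(x)\ge cN^{-\beta}$. Let $\sigma=m^\theta$ with $\frac14-\beta<\theta<\frac12$, and let $\epsilon_0>0$.*

*Under the planted clique conjecture, no algorithm running in time $\operatorname{poly}(m,n)$ has error at most $m^{-\epsilon_0}R_\beta$, with probability $2/3$, for all large $m$, all $n$ and all $x^*\in\mathcal K\cap\mathbb R^n$.*

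**Proof sketch:** The class contains a copy of the clique's indicator vector, rotated and rescaled to norm about $N^{-\beta}$. From the graph we generate measurements of this vector, up to vanishing total variation error. An estimate with small relative error reveals the clique.

Combining Theorem 4.1 with (3), Theorem 3.1 and Proposition 3.5 gives the following.

**Corollary 4.2.** *Let $\sigma=1$ and $\beta=\alpha-\frac1{2p}+\frac14>\frac14$, which is automatic for $p\le1$. Under the planted clique conjecture, the optimal polynomial-time error exponent on $\mathcal B$ is exactly $\beta/(4\beta+1)$. The minimax exponent $\alpha/(4\alpha+1)$ is strictly larger.*

**Low-degree polynomials:** Given a prior on signals of norm $r$, let $\mathbb P$ be the law of $(A,y)$. Let $\mathbb Q$ be the law with the same marginals under which $A$ and $y$ are independent. When $m_{\rm eff}(r)$ is large, an estimate with error at most $r/2$ distinguishes these laws, by (6) applied to held-out samples. Failure of degree-$\ell$ tests is standard evidence of hardness for time $e^{\ell}$, up to logarithms in the exponent [16].

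**Theorem 4.3.** *Let $\mathcal K$ be scale-symmetric and let $1\le\ell\le cN$. Suppose $0<r\le E_{N,\sqrt{N\ell}}(x)$ for some $x\in\mathcal K$, and $m_{\rm eff}(r)\le cN$. There is a prior on the vectors of norm $r$ in $\mathcal K$ such that*

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le\tfrac1{10}\sqrt{\operatorname{Var}_{\mathbb Q}F}$$

*for every $F\in L^2(\mathbb Q)$ that is a polynomial of degree at most $\ell$ in $A$. The dependence of $F$ on $y$ is unrestricted.*

The sample conditions in Theorems 3.6 and 4.3 differ by a factor $O(\Lambda^2)$. For $\mathcal B$ without noise, the two theorems give the error scale

$$m^{-\beta}\ell^{-\delta/2},\qquad 1\le\ell\le m,$$

up to logarithms. This runs from $m^{-\beta}$ at $\ell=1$ to $m^{-\alpha}$ at $\ell=m$.

**Examples:** Table 1 lists the decay exponents of the three approximation errors, ignoring logarithms. The middle column determines the polynomial-time rate.

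*Table 1: Approximation exponents.*

| Class | $E_{N,0}$ | $E_{N,\sqrt N}$ | $E_{N,N}$ |
|---|---|---|---|
| Besov body $\mathcal B$ | $\alpha-\delta$ | $\alpha-\delta/2$ | $\alpha$ |
| Bounded variation on $[0,1]$ | $1/2$ | $3/4$ | $1$ |
| Bounded images of bounded variation on $[0,1]^2$ | $1/4$ | $1/4$ | $1/2$ |
| Piecewise Hölder-$\alpha$, $\alpha>1/2$, with $O(1)$ jumps | $1/2$ | $\alpha$ | $\alpha$ |

In the second row, the Haar coefficients lie in a multiple of $\mathcal B$ with $\alpha=p=1$. In the third, they satisfy $\|x_{L_j}\|_1\le C$ and $\|x_{L_j}\|_\infty\le C2^{-j/2}$. In both cases, a vector on a single level that satisfies the same bounds with small constants belongs to the class. These vectors form a scale-symmetric subclass, to which the lower bounds apply.

In the last row, take compactly supported wavelets with enough vanishing moments. All but $O(1)$ coefficients on level $j$ are $O(2^{-j(\alpha+1/2)})$, and the others are $O(2^{-j/2})$. So $\sqrt N$ free terms suffice for the jumps.

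The piecewise smooth signals that motivate [1] therefore lose nothing in the exponent. For bounded images of bounded variation, the worst-case efficient exponent is already attained by using only the coarse scales.

## 5 Conclusions

Up to logarithms, efficient phase retrieval is governed by approximation with $m$ prescribed and $\sqrt m$ free coefficients. On Besov balls this yields half of the exponent gained by nonlinear approximation. The whole loss comes from signals of norm $O(R_\beta)$. Above that norm, the tree rate is attainable without an initial guess.

Hardness against all polynomial-time algorithms is conditional on planted clique, and is proved only for $\sigma=m^\theta$ with $1/4-\beta<\theta<1/2$. For smaller noise, including $\sigma=0$, our lower bound covers low-degree tests only. We have not addressed adaptation to unknown $\alpha$, $p$ and $\sigma$.

## A Appendix

**Note:** Unnumbered constants $c,C$ may change from line to line and may depend on the fixed parameters of the class. We write $x=x^*$ and $r=\|x\|$ when analyzing algorithms, and assume that $4$ divides $m$. We use Gaussian hypercontractivity: $\|F\|_q\le(q-1)^{d/2}\|F\|_2$ for a polynomial $F$ of degree $d$ and $q\ge2$.

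### A.1 Approximation bounds

Stechkin's inequality says that deleting the $k$ largest entries of $v$ leaves norm at most $(k+1)^{-\delta}\|v\|_p$.

For (2), we may assume $s\ge4$. Choose $j$ with $s/8<2^j\le s/4$. Keep levels $0,\dots,j$. On level $j+i$, keep the $\lfloor2^j/i^3\rfloor$ largest entries and their ancestors. The tree has at most $2^{j+1}+2^j\sum_ii^{-2}\le s$ nodes. The error is at most $2^{-j\alpha}\sum_ii^{3\delta}2^{-i\gamma}\le Cs^{-\alpha}$.

For (3), the coordinates beyond $N$ have $\ell_p$ norm at most $CN^{-\gamma}$, which gives the upper bound. For the lower bound, put $2\lfloor k\rfloor$ equal entries on a level of size in $(2N,4N]$. □

### A.2 Proof of Lemma 3.2

Put $\nu=r\|z-x\|+\sigma$ and $\mu=\langle u,x\rangle$. Since

$$c_i=\langle a_i,x-z\rangle\langle a_i,x+z\rangle+\sigma w_i,$$

we have $\|c_i\|_{L^8}\le C\nu$. The identity $\mathbb E[\langle a,v\rangle^2(aa^\top-I)]=2vv^\top$ gives $\mathbb Ef=\mu x$. Also $\|z\|^2+\mathbb Ec_i=r^2$.

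Let $V=\operatorname{span}(x,z,u)$. The multipliers $c_i\langle a_i,u\rangle$ are independent of the vectors $P_{V^\perp}a_i$. Hence

$$P_{V^\perp}f=\tau P_{V^\perp}g,\qquad \tau^2=\frac1{4m'^2}\sum_ic_i^2\langle a_i,u\rangle^2,$$

with $g$ standard Gaussian. Each of the following four bounds fails with probability at most $1/(4\Delta)$:

$$\|P_V(f-\mu x)\|\le C\nu\sqrt{\Delta/m'},\qquad|\rho^2-r^2|\le C\nu\sqrt{\Delta/m'},$$

$$\tau\le C\nu/\sqrt{m'},\qquad\max_{S\in\mathbb M}\|g_S\|+\|P_Vg\|\le C\sqrt\Delta.$$

The first three follow from Chebyshev's inequality, using $\dim V\le3$ and $m'\ge\Delta$. The last follows from Gaussian concentration and a union bound.

Thus $e=f/\mu-x$ satisfies $\|e_S\|\le\epsilon:=C\nu\sqrt{\Delta/m'}/r$ for all $S\in\mathbb M$. Let $S$ attain $e_{\mathbb M}(x)$, and let $S'$ be the support selected for $f$. Optimality of $S'$ gives $\|(x+e)_{S\setminus S'}\|\le\|(x+e)_{S'\setminus S}\|$. Therefore $\|x_{S\setminus S'}\|\le\|x_{S'\setminus S}\|+2\epsilon$, and so

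$$\|(x+e)_{S'}-x\|\le e_{\mathbb M}(x)+3\epsilon.$$

Rescaling this vector to norm $r$ at most doubles its error. Rescaling it further to norm $\rho$ adds at most $|\rho^2-r^2|/r$. □

### A.3 Proof of Lemma 3.3

Let $U=\langle a,\bar x\rangle^2$ and $\phi(t)=\mathbb E\operatorname{sign}(r^2t+\sigma w-\hat r^2)$. The component of $a$ orthogonal to $x$ is independent of $(y,\langle a,\bar x\rangle)$. Hence $\mathbb EG=\zeta\bar x\bar x^\top$, where

$$\zeta=\operatorname{Cov}(\phi(U),U)=\tfrac12\mathbb E[(\phi(U)-\phi(U'))(U-U')]$$

and $U'$ is an independent copy of $U$. The function $\phi$ is nondecreasing, with $\phi(1/2)\le0$ and $\phi(2)\ge c\min\{1,r^2/\sigma\}$. So $c\min\{1,r^2/\sigma\}\le\zeta\le2$.

The summands of $u^\top Gv$ have bounded subexponential norm, and Bernstein's inequality gives (6).

A unit sphere in dimension $d$ has a $1/4$-net of size at most $9^d$. The absolute value of a quadratic form on the sphere is at most twice its maximum on the net. A union bound gives $\sup_{u\in\mathcal U}|u^\top(G-\mathbb EG)u|\le\zeta/100$, which implies the last claim. □

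### A.4 Proof of Lemma 3.4

Each $d_j$ is a Gaussian polynomial of degree four with mean $x_j^2$. By (4), its variance is at most $C(r^4+\sigma^2)/m\le Cr^4/N$. Hypercontractivity with $q=10i$ and Markov's inequality give, for large $C_0$,

$$\mathbb P(|d_j-x_j^2|\ge t_i/2)\le e^{-10i}\le4^{-i}/1000\qquad(j\in L_{j_0+i}).$$

*Size.* The coarse levels contain at most $2^{j_0+1}$ coordinates. At most $2r^2/t_1\le\sqrt N\le2^{j_0}$ coordinates have $x_j^2>t_1/2$. The expected number of other selected coordinates is at most

$$\sum_{i\ge1}2^{j_0+i}4^{-i}/1000=2^{j_0}/1000.$$

So $|\hat S|\le4\cdot2^{j_0}$ with probability at least $0.999$.

*Energy.* A coordinate of $L_{j_0+i}$ with $x_j^2\ge2t_i$ is missed with probability at most $1/4000$. With probability at least $0.999$, the missed coordinates of this kind carry energy at most $r^2/4$. The remaining coordinates on levels $j_0+i$, $i\ge1$, carry at most

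$$\sum_{i\ge1}(2t_i)^{1-p/2}\,2^{-(j_0+i)\gamma p}\le Cr^{2-p}N^{-p(\gamma+\delta/2)}=Cr^2(R_\beta/r)^p.$$

Here we used $1-p/2=p\delta$ and $\gamma>0$. The right side is at most $r^2/4$ when $C_1$ is large. □

### A.5 Proof of Theorem 3.1

We choose the constants in the order $c_0,C_0,c_1,C_2,C_1$.

*Small signals.* If $N\le C_1$, boundedness of $\mathcal B$ gives $r<CR_\beta$, and there is nothing more to prove. Otherwise (4) and Chebyshev's inequality give

$$|\hat r^2-r^2|\le(r^2+R_\beta^2)/100$$

with probability at least $0.99$. If Line 1 returns zero, then $r\le3C_1R_\beta$. If it does not, then $r\ge C_1R_\beta$ and $\hat r^2\in[0.9r^2,1.1r^2]$. We continue in the second case.

*Initialization.* For small $c_0$, Lemmas 3.3 and 3.4 give $\langle u,\bar x\rangle^2\ge1/4$ with probability at least $0.98$. Replacing $x$ by $-x$ if necessary, we have $\langle u,x\rangle\ge r/2$.

Since $\beta\le\alpha$, we have $Nr^{1/\alpha}\ge C_1^{1/\alpha}$. By (4), both

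$$m\,r^{1/\alpha}\qquad\text{and}\qquad(mr^2/\sigma^2)\,r^{(2\alpha+1)/\alpha}$$

are at least $Nr^{1/\alpha}$. So $\bar s\,\hat r^{1/\alpha}$ is as large as we wish when $C_1$ is large, and $T$ exists.

*Refinement.* Apply Lemma 3.2 at step $i$ with $\Delta=2s_i$. Then $\Delta/m'\le32c_1\bar s/m$. The definition of $\bar s$ gives $\sigma\sqrt{\bar s/m}/\hat r\le\bar s^{-\alpha}$. Let $e_i$ be the error after step $i$, with $e_{T+1}=r$. For small $c_1$, (2) gives

$$e_i\le C_3s_i^{-\alpha}+\kappa e_{i+1},\qquad\kappa=4^{-\alpha-1}.$$

Since $s_{i+1}\ge s_i/4$ for $i<T$, induction yields

$$e_i\le2C_3s_i^{-\alpha}+\kappa^{T-i+1}r.$$

For large $C_2$ this is at most $r/2$, so the hypotheses of Lemma 3.2 persist. The total failure probability in this phase is at most $\sum_i1/(2s_i)\le2/s_T$. This is below $0.01$ for large $C_2$, because $\hat r$ is bounded.

Maximality of $T$ gives $c_12^{-T-1}\bar s\le2C_2\hat r^{-1/\alpha}$. Hence $\kappa^{T+1}r\le C\bar s^{-\alpha}$ and $e_0\le C\bar s^{-\alpha}$. This is the second claim.

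Finally, $m\ge N$ and $mr^2/\sigma^2\ge N^{2\beta+1}$. Since $\alpha(2\beta+1)/(2\alpha+1)\ge\beta$, we get $\bar s^{-\alpha}\le CN^{-\beta}$. This is the first claim. □

### A.6 Proof of Proposition 3.5

Run Algorithm 1 with $\beta$ replaced by $\alpha$. In place of Lines 2–4, maximize $u^\top Gu$ over unit vectors supported on trees with at most $c_0N$ nodes. If $r\ge C_1N^{-\alpha}$, then by (2) one such tree carries half of the energy. Lemma 3.3 applies, and the rest of Section A.5 is unchanged.

For the lower bound, Hölder's inequality shows that $\mathcal B$ contains the Euclidean ball of radius $2^{-j\alpha}$ on $L_j$.

Suppose $N_\alpha=m$. Choose $2^j\in[2m,4m)$ and draw $x$ uniformly from the boundary of that ball. Given $A$ and $Ax$, the component of $x$ in the kernel of $A_{L_j}$ is uniform on a sphere in dimension at least $m$. Its norm is at least $\|x\|/2$ with high probability. Any estimator therefore has error at least $\|x\|/4$ with high probability.

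Otherwise choose $2^j\in[N_\alpha,2N_\alpha)$ and put $r=c'2^{-j\alpha}$. There are $e^{cN_\alpha}$ vectors of norm $r$ on $L_j$ with pairwise $\operatorname{dist}$ at least $r/2$. The pairwise Kullback–Leibler divergences are at most $Cmr^4/\sigma^2\le Cc'^4N_\alpha$. Fano's inequality with small $c'$ completes the proof. □

### A.7 Proof of Theorem 3.6

Put $k=\lfloor\sqrt{N\ell}\rfloor\ge\ell$, and use four blocks. As before, block 1 gives $|\hat r^2-r^2|\le(r^2+r_0^2)/100$ with probability at least $0.99$. Return zero if $\hat r\le32r_0$. Otherwise $r\ge16r_0$. Then either the first $N$ coordinates or the $k$ largest coordinates carry at least $3/8$ of the energy.

Form $G$ on block 2. For each set of $\ell$ coordinates, take a $1/2$-net of its unit sphere. This gives at most $(5n)^\ell$ seeds. For each seed $u$, keep the $k$ largest entries of $Gu$ and normalize, obtaining a candidate direction.

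Suppose the $k$ largest coordinates carry $3/8$ of the energy. The $\ell$ largest then carry a fraction at least $3\ell/(8k)$. So some seed has $\mu=\langle u,\bar x\rangle\ge c\sqrt{\ell/k}$. For this seed, put $e=Gu/(\zeta\mu)-\bar x$. By (6) and a union bound over coordinates, with probability at least $0.99$,

$$\sqrt k\,\|e\|_\infty\le C\sqrt{\frac{k^2\Lambda}{\ell\,m_{\rm eff}(r)}}\le0.01.$$

The truncation $v$ of $\bar x+e$ has $\|v\|\ge\sqrt{3/8}-0.01$ and $\langle v,\bar x\rangle\ge\|v\|(\|v\|-0.01)$. Its squared correlation with $\bar x$ exceeds $1/3$.

On block 3, apply Lemma 3.3 to all candidates together with the unit sphere on the first $N$ coordinates. In either case the result has squared correlation at least $1/4$ with $\bar x$.

Split block 4 into $T=\lceil\log_2(2/r_0)\rceil$ batches. Starting from $z=0$, iterate Refine as in Line 6, using all supports of size at most $2N$ and $\Delta=C'N\Lambda$. For large $C'$, the total failure probability $T/\Delta$ is at most $0.01$. The sample condition and Lemma 3.2 give $e_{\rm new}\le3r_0+e_{\rm old}/4$. After $t\ge1$ steps the error is at most $4r_0+4^{-t}r\le r/2$. After $T$ steps it is at most $5r_0$. □

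### A.8 Flat vectors

Both lower bounds use the following observation.

**Lemma A.1.** *Let $\mathcal K$ be scale-symmetric, let $k\ge1$ be an integer, and let $x\in\mathcal K$ have $E_{N,k}(x)>0$. There is $x'\in\mathcal K$, supported within the support of $x$ and on levels of size greater than $N/2$, such that*

$$\|x'\|\ge E_{N,k}(x),\qquad\|x'\|_\infty^2\le\|x'\|^2/k.$$

*Proof.* Let $t$ be the $k$th largest magnitude among the coordinates beyond $N$. Set $x'_i=\min\{|x_i|,t\}$ for $i>N$, and $x'_i=0$ otherwise. Then $\|x'\|^2=kt^2+E_{N,k}(x)^2$. □

### A.9 Proof of Theorem 4.1

Suppose such an algorithm exists. Put $\kappa=(1-2\theta)/(4\beta+1)$. The assumption on $\theta$ says that $0<\kappa<1/2$, and $N_\beta=m^\kappa$. Fix $0<\eta<1/10$ with $3\eta\beta<\epsilon_0$.

We are given a graph on $N$ vertices with a planted clique of size $k_0=\lceil N^{1/2-\eta}\rceil$. Set

$$m=\lceil N^{(1-3\eta)/\kappa}\rceil,\qquad r=\frac{N^{-\beta}}{\log^4N},\qquad L=\log m,\qquad\epsilon=\frac{2Lr^2}\sigma.$$

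For large $N$ we have $m\ge4N$, and $N_\beta\sim N^{1-3\eta}$. Also $mr^4/\sigma^2=N_\beta^{4\beta+1}r^4\le N_\beta$. Therefore

$$m\epsilon^2\le4L^2N_\beta,\qquad m\epsilon^4L^4\to0,\qquad m^{-\epsilon_0}R_\beta=o(r). \tag{7}$$

All total variation bounds below hold jointly with the hidden support.

**Step 1: a spiked matrix.** This step follows [19, 20]. Build a symmetric $4N\times4N$ binary matrix as follows. Draw fair bits on the diagonal. Place the graph's vertices at uniformly random positions whose diagonal bit is one. There are enough such positions with probability $1-o(1)$. Fill the remaining entries with fair bits. Let $S$ be the set of positions of the clique.

Compare this with the law in which $S$ is uniform, all entries in $S\times S$ equal one, and the other entries are fair. The two laws agree conditionally on the number of diagonal ones, provided it is at least $N$. That number is $\operatorname{Bin}(4N,\frac12)$ under the first law and $k_0+\operatorname{Bin}(4N-k_0,\frac12)$ under the second. Their total variation distance is $O(k_0/\sqrt N)=o(1)$.

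Let $\varphi$ be the standard normal density and let $\mu=1/\log N$. On and above the diagonal, replace each one by a draw from $\mathcal N(\mu,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(t)-\varphi(t-\mu))_+$. The negative part has mass $e^{-\Omega(\log^2N)}$. So a fair bit becomes standard normal up to that error.

Call the resulting symmetric matrix $W$. Let $\Xi$ have independent standard normal entries on and above the diagonal, with $\Xi_{ji}=-\Xi_{ij}$ for $i<j$. Up to $o(1)$ in total variation,

$$Y:=\frac{W+\Xi}{\sqrt2}=\lambda vv^\top+Z,\qquad v=\frac{\mathbf 1_S}{\sqrt{k_0}},\qquad\lambda=\frac{k_0\mu}{\sqrt2},$$

where $Z$ has independent standard normal entries.

**Step 2: correlated pairs.** Draw independent standard Gaussian $m\times4N$ matrices $P$ and $Z'$. With probability $1-o(1)$ we have $\|P\|\le3\sqrt m$, and then (7) gives $(\epsilon/\lambda)\|P\|\le1$. Set

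$$Q=(\epsilon/\lambda)PY+\big(I-(\epsilon/\lambda)^2PP^\top\big)^{1/2}Z'.$$

Given $P$ and $v$, this is $\epsilon Pvv^\top$ plus a standard Gaussian matrix. Up to $o(1)$ in total variation, the rows therefore form independent pairs

$$p_i\sim\mathcal N(0,I),\qquad q_i=\epsilon\langle p_i,v\rangle v+g_i,$$

where $g_i$ is standard Gaussian and independent of $p_i$.

**Step 3: quadratic measurements.** Draw independent $t_i\sim\mathcal N(0,1)$. Choose $\omega_i$ so that $\sin2\omega_i$ equals $t_i/L$ clipped to $[-1,1]$. Output

$$a_i=p_i\cos\omega_i+q_i\sin\omega_i,\qquad y_i=r^2+\sigma t_i.$$

Given $t_i$, the vector $a_i$ has law $\mathcal N(0,I+h_ivv^\top)$, where $h_i=\epsilon\sin2\omega_i+\epsilon^2\sin^2\omega_i$.

We compare one output with one sample of (1) for the signal $rv$. In both, the component of $a$ orthogonal to $v$ is an independent standard Gaussian. It remains to compare the laws of $(\xi,t)$, where $\xi=\langle a,v\rangle$ and $t=(y-r^2)/\sigma$.

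Take densities relative to $\varphi(\xi)\varphi(t)$, and restrict to $|\xi|,|t|\le L$. The simulated log-density is

$$-\tfrac12\log(1+h)+\frac{h\xi^2}{2(1+h)}=\frac{\epsilon}{2L}\,t(\xi^2-1)+O(\epsilon^2L^2).$$

Under (1), $t=w+\frac\epsilon{2L}(\xi^2-1)$. The true log-density is thus

$$\frac\epsilon{2L}\,t(\xi^2-1)-\frac{\epsilon^2}{8L^2}(\xi^2-1)^2.$$

The two differ by $O(\epsilon^2L^2)$. Both laws put mass $e^{-\Omega(L^2)}$ outside this region. Their squared Hellinger distance is therefore $O(\epsilon^4L^4)+e^{-\Omega(L^2)}$, which is $o(1/m)$ by (7). Hence the laws of the $m$ samples differ by $o(1)$ in total variation.

**Step 4: embedding in $\mathcal K$.** Apply the hypothesis and Lemma A.1 with $8N$ in place of $N$. We get $x'\in\mathcal K$, supported on the first $N^{O(1)}$ coordinates, with $\|x'\|\ge cN^{-\beta}$ and $\|x'\|_\infty^2\le\|x'\|^2/\sqrt N$.

Group its entries by level and by dyadic magnitude. Some $O(\log^2N)$ groups carry at least half of the energy. So there is a level, of size $n_0>4N$, that has $k$ entries with magnitudes in $[\tau,2\tau]$, where

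$$\tau\sqrt k\ge c\|x'\|/\log N,\qquad\text{and hence}\qquad k\ge c\sqrt N/\log^2N\ge k_0.$$

Let $b$ be a power of two with $k/2<k_0b\le k$. Let $H$ be the $n_0\times n_0$ block-diagonal matrix whose blocks are orthogonal $b\times b$ Hadamard matrices. Pad each $a_i$ to length $n_0$ with fresh Gaussians. Apply $H\Pi$, where $\Pi$ is one uniformly random permutation. Fill the coarser levels with fresh Gaussians. The signal becomes

$$x^*=rH\Pi(v,0),$$

supported on the chosen level.

Each block receives on average $k_0b/n_0\le1$ clique positions. With probability $1-o(1)$, none receives more than $\log^2N$. Then $x^*$ has at most $k$ nonzero entries, each of magnitude at most

$$\frac{r\log^2N}{\sqrt{k_0b}}\le\frac{\sqrt2\,N^{-\beta}}{\sqrt k\,\log^2N}\le\tau.$$

Scale symmetry gives $x^*\in\mathcal K$. The reduction need not know the level or $b$, since it can try all $O(\log^2N)$ choices.

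**Step 5: finding the clique.** Run the algorithm and undo the embedding. By (7), with probability $2/3-o(1)$ we obtain $\hat v$ with $\operatorname{dist}(\hat v,v)=o(1)$. The set of vertices with $|\hat v_j|\ge1/(2\sqrt{k_0})$ differs from the clique in $o(k_0)$ vertices.

With probability $1-o(1)$, every vertex outside the clique has at most $0.6k_0$ neighbors in it. So the vertices with at least $0.8k_0$ neighbors in the estimated set are exactly the clique. Each trial's answer can be checked, and with probability $1-o(1)$ the planted clique is the only clique of size $k_0$. This contradicts the conjecture. □

### A.10 Proof of Theorem 4.3

Let $k=\lfloor\sqrt{N\ell}\rfloor$ and take $x'$ from Lemma A.1. Obtain $v$ from $x'/\|x'\|$ by independent random signs and independent uniform permutations within levels. The prior is the law of $rv$, which is supported on $\mathcal K$.

**Overlap moments.** Let $v'$ be an independent copy of $v$, and put $W=\sum_iv_i^2v_i'^2$. Given $v'$, the summands lie in $[0,k^{-2}]$ and have total mean at most $2/N$. Coordinates of independent random permutations are negatively associated [23]. So the expectation of a product of nonnegative increasing functions of distinct coordinates is at most the product of the expectations. Using $e^u\le1+2u$ on $[0,1]$, we get

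$$\mathbb Ee^{k^2W}\le e^{4k^2/N}.$$

Thus $\mathbb P(W>4/N+u/k^2)\le e^{-u}$. For $1\le d\le\ell$ it follows that $\|W\|_{L^d}\le4/N+d/k^2\le8/N$. Averaging over the signs gives

$$\mathbb E\langle v,v'\rangle^{2d}\le(2d-1)!!\;\mathbb EW^d\le(8d/N)^d. \tag{8}$$

**One measurement.** Let $h_q$ be the orthonormal Hermite polynomials. For $y=r^2\xi^2+\sigma w$ with $\xi$ standard normal, put

$$\lambda_q=\mathbb E\big[\mathbb E(h_q(\xi)\mid y)^2\big].$$

Then $\lambda_0=1$, $\lambda_q\le1$, and $\lambda_q=0$ for odd $q$. We claim that

$$\lambda_q\le C3^q\min\{1,r^4/\sigma^2\}\qquad(q\ge1). \tag{9}$$

It suffices to treat $\epsilon=r^2/\sigma<1/10$. Given $t=y/\sigma$, the density of $\xi$ relative to the standard normal is proportional to

$$J(\xi)=\exp(\epsilon t\xi^2-\epsilon^2\xi^4/2).$$

Suppose $|t|\le1/(10\epsilon)$. Then $|J-1|\le(\epsilon|t|\xi^2+\epsilon^2\xi^4)e^{\xi^2/10}$, so $\|J-1\|_{L^2}\le C\epsilon(1+|t|)$. Jensen's inequality gives $\mathbb EJ\ge1/2$. Since $\mathbb Eh_q=0$,

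$$|\mathbb E(h_q\mid t)|=\frac{|\mathbb E[h_q(J-1)]|}{\mathbb EJ}\le C\epsilon(1+|t|).$$

These values of $t$ contribute at most $C\epsilon^2$ to $\lambda_q$. The remaining event has probability at most $C\epsilon^4$, because $\mathbb Et^4\le C$. It contributes at most $C\epsilon^2\|h_q\|_{L^4}^2\le C3^q\epsilon^2$. This proves (9).

**All measurements.** Expand $F$ in the orthonormal Hermite basis $H_\kappa(A)$, with coefficients depending on $y$. Cauchy–Schwarz gives

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|^2\le\operatorname{Var}_{\mathbb Q}(F)\sum_{1\le|\kappa|\le\ell}\mathbb E\big[\mathbb E_{\mathbb P}(H_\kappa(A)\mid y)^2\big]. \tag{10}$$

The law of $y$ does not depend on $v$. For a single row and $|\kappa|=q$,

$$\mathbb E\big[H_\kappa(a)\mid v,\ \langle a,v\rangle=\xi\big]=\sqrt{q!/\kappa!}\;v^\kappa h_q(\xi).$$

By the multinomial theorem, the sum in (10) equals $\sum_{1\le d\le\ell/2}B_d\,\mathbb E\langle v,v'\rangle^{2d}$, where $B_d$ is the coefficient of $z^{2d}$ in $(\sum_q\lambda_qz^q)^m$.

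Let $a=CcN$, with $C\ge1$ from (9) and $c$ from the theorem. Then $a\ge\ell$. By (9), the series is dominated coefficientwise by $\exp\big(a\sum_{q\ge1}(9z^2)^q\big)$. For $d\le a$,

$$B_d\le9^d\sum_{j=1}^d\binom{d-1}{j-1}\frac{a^j}{j!}\le\Big(\frac{18ea}d\Big)^d.$$

With (8), the sum in (10) is at most $\sum_{d\ge1}(144ea/N)^d$. This is at most $1/100$ when $c$ is small. □
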